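\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Dom}{\mathfrak D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Energy Proof of the Rao--Zhang Polynomial Stability
Theorem for Weakly Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ second-order evolution equations whose coupling and control
matrices are symmetric, positive semi-definite, satisfy Kalman's rank
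condition and have a small commutator. Suppose that the scalar damped
equation is exponentially stable and that the damping operator obeys an
interpolation inequality of order $r\in[0,1]$. Rao and Zhang proved that
classical solutions then decay like $t^{-1/(2(1+r))}$. We give a short proof
of this theorem from the energy identity, two multipliers and Duhamel's
formula. It uses no resolvent estimate, no compactness argument and no
Tauberian theorem. The exponent comes from H\"older's inequality in time.
\end{abstract}

{\small\it Keywords. weakly coupled systems, indirect damping, polynomial
stability, Kalman's rank condition, multiplier method}

\section{Introduction and the main result}

Let $H_1\subset H_0\subset H_{-1}$ be Hilbert spaces, where the first embedding
is dense and compact and $H_{-1}$ is the dual of $H_1$ with pivot $H_0$. We
work with real spaces; a complex space is regarded as a real one by taking the
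real part of its inner product. Let $c_0$ be the best constant in
$\|u\|_{H_0}\leqslant c_0\|u\|_{H_1}$. Given a bounded operator $g$ from $H_1$
into a Hilbert space $Z$, define $L:H_1\to H_{-1}$ and $g^*:Z\to H_{-1}$ by
\[
\ip{L\phi}{\psi}_{H_{-1};H_1}=\ip{\phi}{\psi}_{H_1},\qquad
\ip{g^*z}{\psi}_{H_{-1};H_1}=\ip{z}{g\psi}_Z .
\]
For $\lambda\geqslant0$, the scalar equation
\begin{equation}\label{scalar}
u''+Lu+\lambda u+g^*gu'=0
\end{equation}
defines a semigroup $S_\lambda(t)$ on $H_1\times H_0$, with generator
$B_\lambda(u,v)=(v,-Lu-\lambda u-g^*gv)$. It is exponentially stable if
$\|S_\lambda(t)\|\leqslant M_0e^{-\omega t}$ for some $M_0,\omega>0$. We are
concerned with the decay that remains when $N$ such equations are coupled
through their displacements and only some combinations of the unknowns are
damped.

The study of such indirect damping goes back to Russell \cite{Ru}. For two
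weakly coupled equations, Alabau, Cannarsa and Komornik \cite{ACK} and
Alabau-Boussouira \cite{AB} obtained polynomial decay by multipliers, Haraux
and Jendoubi \cite{HJ} by a Liapunov function, and Liu and Rao \cite{LR} by
resolvent estimates. General resolvent criteria for damped semigroups are given
in \cite{CPSST}.

Rao and Zhang \cite{RZ} treated an arbitrary number of equations. Under
Kalman's rank condition and a small commutator condition on two symmetric
positive semi-definite matrices, they showed that exponential stability of
\eqref{scalar} yields the rate $t^{-1/(2(1+r))}$, where $r$ measures the
unboundedness of $g$ (Theorem \ref{main} below). Theirs is the only proof known
to us. It excludes imaginary eigenvalues, applies Fredholm's alternative,
bounds the resolvent at high frequencies by contradiction, and concludes by the
theorem of Borichev and Tomilov \cite{BT}.

In this note all four stages are replaced by one a priori estimate. For a
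normalized solution $U$, let $J$ be the $L^2$ norm of the velocity $U'$ over the
time interval $(0,T)$. We show that
\[
J^2\leqslant C\big(1+J+T^{r/2}J^{1-r}\big).
\]
Thus $J^2$ grows at most like $T^{r/(1+r)}$. The energy at time $T$ is at most
$(2J^2+C)/T$, and the theorem follows.

Several ingredients are borrowed. From \cite{RZ} we take two observations: the
damped part of the state solves scalar equations forced by the commutator, and
Kalman's condition is needed only on each eigenspace of the coupling matrix.
The matrix $K$ of Lemma \ref{matrix} is the compensating matrix of Shizuta and
Kawashima \cite{SK}; see \cite{Hu} for its formula and \cite{BZ} for the link
with Kalman's condition. It does the work of the pairwise subtraction of
equations in \cite{RZ}. Antisymmetric multipliers, and the estimate of the
integrated energy by higher-order energies, are used for two equations in
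\cite{ACK,AB}. The change of unknown in Proposition \ref{forced} is the usual
lifting of boundary control theory \cite{Fa}. Our contribution is to combine
these into the inequality above. It allows the integrated energy to diverge at
a controlled rate, and so gives every exponent directly, without interpolation
between domains of powers of the generator.

Section 2 contains the statement and a matrix lemma, and Section 3 the proof.
The last two sections are complements on which the proof does not depend:
Section 4 treats an example, and Section 5 examines the smallness condition.

\section{Polynomial stability and preliminaries}

Put $\cH_j=(H_j)^N$ and $\cZ=Z^N$, and let $\cL$, $\cG$, $\cG^*$ act as $L$,
$g$, $g^*$ on each component. These operators commute with constant matrices.
For real symmetric positive semi-definite matrices $A$ and $D$ of order $N$,
the coupled system is
\begin{equation}\label{system}
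U''+\cL U+AU+D\cG^*\cG U'=0,\qquad U(0)=U_0,\quad U'(0)=U_1 .
\end{equation}
We give $\cH=\cH_1\times\cH_0$ the energy norm
\[
\|(U,V)\|_{\cH}^2=\|U\|_{\cH_1}^2+\ip{AU}{U}_{\cH_0}+\|V\|_{\cH_0}^2 ,
\]
which is equivalent to the product norm. Then \eqref{system} reads
$(U,U')'=\cA(U,U')$, where
\[
\cA(U,V)=(V,-\cL U-AU-D\cG^*\cG V),\qquad
\Dom(\cA)=\{X\in\cH_1\times\cH_1:\ \cA X\in\cH\},
\]
and $\|X\|_{\Dom(\cA)}=\|X\|_\cH+\|\cA X\|_\cH$. Kalman's rank condition is
\begin{equation}\label{kalman}
\operatorname{rank}(D,AD,\ldots,A^{N-1}D)=N .
\end{equation}

Two constants quantify the smallness of the commutator. The first is
\[
\kappa=\min\{|Dx|:\ x\in\mathbb R^N \text{ is a unit eigenvector of } A\}.
\]
The second, $\gamma$, is the largest norm of the convolutions
\[
F\mapsto S_\lambda*F,\qquad (S_\lambda*F)(t)=\int_0^tS_\lambda(t-s)F(s)\,ds,
\]
on $L^2(0,\infty;H_1\times H_0)$, as $\lambda$ runs over the eigenvalues of
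$A$. If these semigroups are exponentially stable, then
$\gamma\leqslant M_0/\omega<\infty$ by Young's inequality.

\begin{theorem}[{\cite[Theorem 2.1]{RZ}}]\label{main}
Suppose that:
\begin{enumerate}
\item[\rm(i)] the symmetric positive semi-definite matrices $A$, $D$ satisfy
\eqref{kalman}, and their commutator is sufficiently small, namely
\begin{equation}\label{small}
c_0\gamma\,\|AD-DA\|<\kappa ;
\end{equation}
\item[\rm(ii)] equation \eqref{scalar} is exponentially stable for each
eigenvalue $\lambda$ of $A$;
\item[\rm(iii)] for some $c>0$ and $0\leqslant r\leqslant1$,
\begin{equation}\label{reg}
\|gu\|_Z\leqslant c\|u\|_{H_1}^r\|u\|_{H_0}^{1-r},\qquad u\in H_1 .
\end{equation}
\end{enumerate}
Then there is $M>0$ such that every solution of \eqref{system} with
$(U_0,U_1)\in\Dom(\cA)$ satisfies
\begin{equation}\label{decay}
\|(U(t),U'(t))\|_{\cH}\leqslant \frac{M}{t^{1/(2(1+r))}}\,
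\|(U_0,U_1)\|_{\Dom(\cA)},\qquad t\geqslant1 .
\end{equation}
\end{theorem}

\begin{remark}\label{hyp}
We check that these hypotheses ask no more than those of \cite{RZ}. This
comparison is not used in the proof.
\begin{enumerate}
\item[(i)] The smallness threshold is left implicit in \cite{RZ}. It arises in
the proof of Proposition 3.2 there, where an eigenvector $(U,i\beta U)$ of
$\cA$ with $\beta$ real is shown to satisfy
\[
\kappa\|U\|_{\cH_0}\leqslant\|DU\|_{\cH_0},\qquad
\|DU\|_{\cH_1}\leqslant R\,\|AD-DA\|\,\|U\|_{\cH_0}.
\]
Here $R$ is the supremum of $\|(i\beta-B_\lambda)^{-1}\|$ over real $\beta$ and
eigenvalues $\lambda$ of $A$. (Formula (3.12) of \cite{RZ} prints $(AD-DA)V$
where the computation gives $(AD-DA)U$.) The condition used is therefore
$c_0R\|AD-DA\|<\kappa$. It implies \eqref{small}: the Fourier transform turns
convolution with $S_\lambda$ into multiplication by $(i\beta-B_\lambda)^{-1}$,
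so $\gamma\leqslant R$ by Plancherel's theorem. Section 5 shows that the
threshold must depend on $D$, and extends our proof to every case in which
\eqref{small} fails but \eqref{decay} is still true.

\item[(ii)] The proof in \cite{RZ} also uses scalar stability at the
eigenvalues of $A$. In fact, stability for one $\lambda_0\geqslant0$ implies it
for every $\lambda\geqslant0$. A compact perturbation of the generator of an
exponentially stable semigroup generates a quasi-compact semigroup, and the
latter is exponentially stable unless its generator has an eigenvalue with
non-negative real part \cite[Section V.3]{EN}. Now $B_\lambda-B_{\lambda_0}$ is
compact. By \eqref{diss} below and the invertibility of $B_\lambda$, such an
eigenvalue would give $u\neq0$ with $gu=0$ and $Lu=\mu u$, $\mu>0$. Then
$e^{it\sqrt{\mu+\lambda_0}}u$ would be a non-decaying solution for $\lambda_0$.
\end{enumerate}
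\end{remark}

Kalman's condition enters only through the following lemma.

\begin{lemma}[cf.\ \cite{SK,Hu}]\label{matrix}
If \eqref{kalman} holds, then $\kappa>0$ and there is a real skew-symmetric
matrix $K$ such that
\begin{equation}\label{K}
\kappa^2\|V\|_{\cH_0}^2\leqslant\|DV\|_{\cH_0}^2-2\ip{AV}{KV}_{\cH_0},
\qquad V\in\cH_0 .
\end{equation}
\end{lemma}

\begin{proof}
An eigenvector $x$ of $A$ with $Dx=0$ would satisfy $x^TA^jD=0$ for all $j$,
contrary to \eqref{kalman}. Hence $\kappa>0$. Write $A=\sum_k\lambda_kP_k$ with
distinct eigenvalues $\lambda_k$ and orthogonal eigenprojections $P_k$, and set
\[
K=\sum_{k\neq l}\frac{P_kD^2P_l}{\lambda_k-\lambda_l}.
\]
Then $K^T=-K$ and
\[
D^2-(AK-KA)=\sum_kP_kD^2P_k\geqslant\kappa^2\sum_kP_k=\kappa^2I .
\]
A positive semi-definite matrix has a symmetric square root, so it also acts as
a non-negative operator on $\cH_0$. This gives \eqref{K}.
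\end{proof}

\section{Proof of the main result}

Below, $L^2(Y)$ stands for $L^2(0,T;Y)$, and $C$ denotes constants independent
of $T$ and of the solution. We start with the standard well-posedness argument,
which covers \eqref{scalar} as the case $N=1$.

\begin{proposition}\label{wp}
$\cA$ generates a contraction semigroup on $\cH$, and
\begin{equation}\label{diss}
\ip{\cA(U,V)}{(U,V)}_\cH=-\ip{D\cG V}{\cG V}_\cZ\leqslant0,
\qquad (U,V)\in\Dom(\cA).
\end{equation}
\end{proposition}

\begin{proof}
Identity \eqref{diss} follows from the definitions. By the Riesz representation
theorem, $\cL+A$ is an isomorphism of $\cH_1$ onto $\cH_{-1}$. So $\cA$ has the
bounded inverse $(F,G)\mapsto(-(\cL+A)^{-1}(G+D\cG^*\cG F),F)$, and $\mu-\cA$
is onto for small $\mu>0$. A dissipative operator on a Hilbert space with this
property generates a contraction semigroup (Lumer--Phillips
\cite[Section II.3]{EN}).
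\end{proof}

Next we apply Duhamel's formula to the scalar equation with a source.

\begin{proposition}\label{forced}
Assume condition {\rm(ii)} of Theorem \ref{main}, and let $\lambda$ be an
eigenvalue of $A$. If $w\in C^2([0,T];H_1)$, $f\in C([0,T];H_0)$ and
$h\in C^1([0,T];H_{-1})$ satisfy
\[
w''+Lw+\lambda w+g^*gw'=f+h,
\]
then
\[
\|w'\|_{L^2(H_0)}\leqslant\gamma\|f\|_{L^2(H_0)}+\gamma\|h'\|_{L^2(H_{-1})}
+C\big(\|w(0)\|_{H_1}+\|w'(0)\|_{H_0}+\|h(0)\|_{H_{-1}}\big).
\]
\end{proposition}

\begin{proof}
The operator $(L+\lambda)^{-1}:H_{-1}\to H_1$ has norm at most $1$. Put
$z=(L+\lambda)^{-1}h$ and $X=(w-z,w')$. Then $B_\lambda X=(w',w''-f)$ lies in
$H_1\times H_0$. Thus $X$ takes values in the domain of $B_\lambda$ and
$X'=B_\lambda X+(-z',f)$, whence
\[
X=S_\lambda(\cdot)X(0)+S_\lambda*(-z',f).
\]
Take norms in $L^2(H_1\times H_0)$, using the exponential decay of $S_\lambda$
for the first term and the definition of $\gamma$ for the second.
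\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An orthogonal change of basis in $\mathbb R^N$ makes $A$ diagonal and affects
neither the hypotheses nor the conclusion. By density and homogeneity, we may
assume that $(U_0,U_1)\in\Dom(\cA^2)$ and $\|(U_0,U_1)\|_{\Dom(\cA)}=1$. Then
$(U,U')\in C^2([0,\infty);\cH)$, which justifies the computations below. Fix
$T\geqslant1$ and write
\[
V=U',\qquad E(t)=\|(U(t),V(t))\|_\cH^2,\qquad J=\|V\|_{L^2(\cH_0)} .
\]
Both $U$ and $V$ solve the differential equation in \eqref{system}, with
initial energy at most $1$. By \eqref{diss}, their energies are non-increasing
and $2\int_0^T\ip{D\cG V'}{\cG V'}_\cZ\,dt\leqslant1$. Since
$D^2\leqslant\|D\|D$, we have
\begin{equation}\label{bounds}
\|U\|_{\cH_1},\ \|V\|_{\cH_0},\ \|V\|_{\cH_1},\ \|V'\|_{\cH_0}\leqslant1
\ \text{ for all }t,\qquad \|D\cG V'\|_{L^2(\cZ)}\leqslant C .
\end{equation}

\medskip
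(i) \emph{The multiplier $U$.} Testing \eqref{system} with $U$ gives
\[
\frac{d}{dt}\Big(\ip{V}{U}_{\cH_0}+\frac12\ip{D\cG U}{\cG U}_\cZ\Big)
=2\|V\|_{\cH_0}^2-E .
\]
The quantity in parentheses is bounded by \eqref{bounds}. Hence
\begin{equation}\label{equi}
TE(T)\leqslant\int_0^TE\,dt\leqslant2J^2+C .
\end{equation}
As $E\geqslant\|U\|_{\cH_1}^2+\|V\|_{\cH_0}^2$, it follows that
$\|U\|_{L^2(\cH_1)}^2\leqslant J^2+C$, and so
\begin{equation}\label{low}
\|U\|_{L^2(\cH_0)}\leqslant c_0J+C .
\end{equation}

\medskip
(ii) \emph{The damped part.} Applying $D$ to \eqref{system}, we find that
$W=DU$ satisfies
\[
W''+\cL W+AW+\cG^*\cG W'=(AD-DA)U+h,\qquad h=(I-D)\cG^*D\cG V .
\]
By \eqref{bounds}, $h'$ is bounded in $L^2(\cH_{-1})$, and
$(W(0),W'(0),h(0))$ is bounded in $\cH_1\times\cH_0\times\cH_{-1}$. Apply
Proposition \ref{forced} to each component and use the triangle inequality in
$\mathbb R^N$, followed by \eqref{low}:
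\begin{equation}\label{damped}
\|DV\|_{L^2(\cH_0)}\leqslant\gamma\|AD-DA\|\,\|U\|_{L^2(\cH_0)}+C
\leqslant\theta J+C ,
\end{equation}
where $\theta=c_0\gamma\|AD-DA\|<\kappa$.

\medskip
(iii) \emph{The multiplier $KV$.} Since $K$ is skew-symmetric,
$\ip{V'}{KV'}_{\cH_0}=\ip{V}{KV}_{\cH_1}=0$. Testing the equation for $V$ with
$KV$ therefore gives
\[
-\ip{AV}{KV}_{\cH_0}=\frac{d}{dt}\ip{V'}{KV}_{\cH_0}+\ip{D\cG V'}{K\cG V}_\cZ .
\]
Insert this in \eqref{K} and integrate over $(0,T)$. By \eqref{bounds},
\eqref{damped} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\kappa^2J^2\leqslant(\theta J+C)^2+C+C\|\cG V\|_{L^2(\cZ)} .
\end{equation}

\medskip
(iv) \emph{The rate.} From \eqref{reg}, the bound $\|V\|_{\cH_1}\leqslant1$ and
H\"older's inequality,
\begin{equation}\label{holder}
\|\cG V\|_{L^2(\cZ)}^2\leqslant C\int_0^T\|V\|_{\cH_0}^{2(1-r)}dt
\leqslant CT^rJ^{2(1-r)} .
\end{equation}
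Since $\theta<\kappa$, inequality \eqref{key} becomes
\[
J^2\leqslant C\big(1+J+T^{r/2}J^{1-r}\big).
\]
According to which of the three terms is largest, either $J\leqslant C$ or
$J^{1+r}\leqslant CT^{r/2}$. In both cases $J^2\leqslant CT^{r/(1+r)}$. Now
\eqref{equi} gives $E(T)\leqslant CT^{-1/(1+r)}$, which is \eqref{decay}.
\end{proof}

\section{An example of application}

Condition \eqref{reg} was used only in \eqref{holder}, and any better bound for
$\cG V$ along solutions can be inserted there. In this way we also recover the
improved rate of \cite[Theorem 4.5]{RZ}.

\begin{example}[Strings damped at one end]\label{string}
Consider
\begin{equation}\label{wave}
U''-U_{xx}+AU=0\ \text{ for } 0<x<1,\qquad U(t,0)=0,\qquad
U_x(t,1)+DU'(t,1)=0 .
\end{equation}
Here $H_0=L^2(0,1)$, $H_1=\{u\in H^1(0,1):u(0)=0\}$ with norm $\|u_x\|_{L^2}$,
$Z=\mathbb R$ and $gu=u(1)$. For $\lambda=0$, the scalar solutions vanish after
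time $2$ by d'Alembert's formula, so condition (ii) holds by Remark
\ref{hyp}(ii). Since $u(1)^2\leqslant2\|u\|_{H_0}\|u\|_{H_1}$, condition (iii)
holds with $r=1/2$. If $A$ and $D$ satisfy condition (i), Theorem \ref{main}
gives the rate $t^{-1/3}$.

To improve it, multiply \eqref{wave} by $2xU_x$:
\[
|V(t,1)|^2+|U_x(t,1)|^2=\frac{d}{dt}\int_0^12x\,V\cdot U_x\,dx
+\int_0^1\big(|V|^2+|U_x|^2+2x\,AU\cdot U_x\big)dx .
\]
With \eqref{bounds} and \eqref{equi}, this yields
$\|\cG V\|_{L^2(\cZ)}\leqslant C(1+J)$. Then \eqref{key} gives $J\leqslant C$,
and \eqref{decay} holds with the rate $t^{-1/2}$.
\end{example}

\section{Optimality and conclusion}

\subsection{Optimality}

For the sharpness of the exponent when $r=0$ or $r=1$ we refer to
\cite[Section 5]{RZ}. Here we examine \eqref{small}. First, it cannot be
replaced by a bound on $\|AD-DA\|$ that is independent of $D$.

\begin{example}
In \eqref{wave}, take $\delta>0$ and
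\[
A=\begin{pmatrix}2\pi^2&0\\0&0\end{pmatrix},\qquad
D=\delta\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
U=\cos\frac{3\pi t}{2}
\begin{pmatrix}\sin(\pi x/2)\\ \sin(3\pi x/2)\end{pmatrix}.
\]
Condition \eqref{kalman} holds, and $\|AD-DA\|=2\pi^2\delta$ is arbitrarily
small. Yet $U_x(t,1)=0$ and $DU'(t,1)=0$, so $U$ is a nonzero periodic solution.
\end{example}

Solutions of constant energy are the only obstruction. The corresponding fact
for imaginary eigenvalues is implicit in \cite{RZ}, where smallness serves only
to exclude them. In our approach it suffices to improve \eqref{low} by
compactness.

\begin{proposition}
Assume the hypotheses of Theorem \ref{main} except \eqref{small}. Then
\eqref{decay} holds if and only if no nonzero solution with data in $\cH$ has
constant energy.
\end{proposition}

\begin{proof}
If \eqref{decay} holds, all solutions tend to zero by density. Conversely,
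suppose that no nonzero solution has constant energy. The quadratic forms
$q_n(X)=\|X\|_\cH^2-\|e^{n\cA}X\|_\cH^2$ increase with $n$. They are continuous
and non-negative, hence weakly lower semicontinuous. For each $\varepsilon>0$
there is an integer $n$ such that
\begin{equation}\label{cu}
\|\Phi\|_{\cH_0}^2\leqslant\varepsilon\|X\|_\cH^2+nq_n(X),
\qquad X=(\Phi,\Psi)\in\cH .
\end{equation}
Otherwise, choose for each $n$ a unit vector $X_n$ violating \eqref{cu}. Then
$q_n(X_n)\leqslant c_0^2/n$. A subsequence converges weakly to some $X$, and
$X\neq0$ because $\cH_1\subset\cH_0$ is compact. But $q_k(X)=0$ for all $k$, so
the solution issued from $X$ has constant energy, a contradiction.

Apply \eqref{cu} to $(U(t),V(t))$ in the proof of Theorem \ref{main} and
integrate. Since $\int_0^T(E(t)-E(t+n))\,dt\leqslant n$, estimate \eqref{equi}
gives $\|U\|_{L^2(\cH_0)}^2\leqslant\varepsilon(2J^2+C)+n^2$. Thus \eqref{low}
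holds with $\sqrt{2\varepsilon}$ in place of $c_0$. For small $\varepsilon$ we
have $\theta<\kappa$ in \eqref{damped}, and the rest of the proof is unchanged.
\end{proof}

\subsection{Conclusion}

Each hypothesis of Theorem \ref{main} has a single role in the proof. Scalar
stability estimates $DU'$, Kalman's condition passes from $DU'$ to $U'$, the
smallness condition absorbs the commutator, and \eqref{reg} fixes the growth of
the integrated energy. Section 3 does not use the compactness of
$H_1\subset H_0$, and under \eqref{small} the constant $M$ can be computed from
$A$, $D$, $c_0$, $c$, $r$, $\gamma$, $M_0$ and $\omega$. The cancellation
$\ip{V}{KV}_{\cH_1}=0$ requires the same operator $L$ in every equation, so the
case of different propagation speeds, raised in \cite{RZ}, is not covered.

\end{document}
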